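# The Number of Function Evaluations Needed to Find a Stationary Point of a Gradient on an Unbounded Polyhedron

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** We consider the stationary point problem on a fixed unbounded polyhedron for the Lipschitz continuous gradient of a function that is bounded below. The projected gradient method finds an $\varepsilon$-stationary point with $O(\varepsilon^{-2})$ evaluations. We show that on a polyhedron of dimension $n\ge17$ this order is optimal among randomized algorithms if and only if the recession cone has dimension at least five. If the cone has dimension at most four, then for every $n$ a randomized algorithm saves a power of $\varepsilon$. For $n\ge9$ we determine the optimal exponent when the cone has dimension one or two. It equals $2-6/(n+2)$ and $2-4/n$, respectively.

## 1. Introduction

Let $K$ be an unbounded convex polyhedron of dimension $n$ in $R^n$, let $C$ be its recession cone, and let $k=\dim C$. Given $f:K\to R^n$, we call $x\in K$ an $\varepsilon$-stationary point if

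$$(z-x)\cdot f(x)\ge-\varepsilon|z-x|\quad\text{for all } z\in K.$$

For $\varepsilon=0$ this is the problem for which Dai, van der Laan, Talman and Yamamoto [DLTY] designed a simplicial algorithm. Their motivating application is the search for a Karush-Kuhn-Tucker point under linear constraints, where $f$ is the gradient of a function $\varphi$. We study this case, with $f$ Lipschitz continuous and $\varphi$ bounded below.

In [DLTY] the cone $C$ enters the condition for convergence, and the product of a polytope and an unbounded polyhedron is treated separately. We ask how the bounded and the unbounded directions of $K$ affect the work that any algorithm must do. Work is measured by the number of function evaluations.

On every polyhedron $O(\varepsilon^{-2})$ evaluations suffice. We prove that for $n\ge17$ this is the true order exactly when $k\ge5$. For $n\ge9$ we also find the true exponent when $k=1$ or $k=2$, and we enclose it in an interval of length $O(n^{-2})$ when $k=3$ or $k=4$.

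The number five has the following origin. A descent path has length $O(1/\varepsilon)$, so it stays in a part of $K$ that is covered by $O(\varepsilon^{-k})$ unit cubes. Random sampling reduces local search to the square root of this number, which makes $k=4$ the borderline case. The bounded directions play no role at this coarse scale. At finer scales, however, they provide room to hide a descent path, and we show that they provide enough of it when $k=5$ and $n\ge17$.

Earlier work concerns the cube and the whole space. For maps that are not gradients the exponent grows with $n$ [HPV]. Gradients were studied by Vavasis [V], Bubeck and Mikulincer [BM], and Hollender and Zampetakis [HZ], who together settled dimension two. Carmon et al. [CDHS] proved the lower bound $\varepsilon^{-2}$ when the dimension grows with $1/\varepsilon$.

The closest results are those of [G] and Ou [O]. In [G] the gradient method is shown to be optimal on $R^n$ for $n\ge7$. Ou shows that the randomized exponent on $R^n$ first equals two at $n=6$, finds it for $n=3$, and also obtains exponents for the cube. Priority for optimality in a fixed dimension belongs to these papers, and what is new here concerns $0<k<n$. In particular, the threshold for the recession cone is five and not six: $R^5$ has an exponent below two, whereas its product with a twelve-dimensional cube does not.

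We borrow several ideas. Sampling before descending is due to Aldous [A], and trapping a descent path comes from [BM] and [HZ]. Unpredictable walks were used for lower bounds in [BM]. Our way of measuring the progress of an algorithm is in the spirit of [CDHS].

Section 2 fixes the model and states the results. In section 3 we construct a random function, and in section 4 we locate its stationary points. Section 5 shows that they are hard to find. Sections 6 and 7 give the algorithms for $k\le3$ and for $k\le4$.

## 2. The Number of Function Evaluations

Fix $K$ and a starting point $w\in K$. An *instance* is a differentiable function $\varphi$ whose gradient $f$ satisfies

$$|f(x)-f(x')|\le|x-x'|\ \text{ on } K,\qquad \varphi(w)-\inf_K\varphi\le1 .$$

An *evaluation* at $x\in K$ returns $\varphi(x)$ and $f(x)$. All other computation is free. Let $q(\varepsilon)$ be the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-stationary point of every instance with probability at least $2/3$. Asymptotic statements refer to $\varepsilon\to0$, and constants may depend on $K$ and $w$. We do not assume that $K$ is pointed.

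**THEOREM 2.1.**

(1) If $k\le4$, then $q(\varepsilon)=O(\varepsilon^{-2+2/(n+4)^3})$.

(2) If $n\ge9$ and $k(n-4)>4(n-1)$, then $q(\varepsilon)=\Theta(\varepsilon^{-2})$.

In particular, for $n\ge17$ we have $q(\varepsilon)=\Theta(\varepsilon^{-2})$ if and only if $k\ge5$.

**THEOREM 2.2.** Let $n\ge9$ and $1\le k\le4$. Then $\varepsilon^{-\underline\gamma+o(1)}\le q(\varepsilon)\le\varepsilon^{-\overline\gamma+o(1)}$ with the following exponents.

| $k$ | $\underline\gamma$ | $\overline\gamma$ |
|---|---|---|
| 1 | $2-6/(n+2)$ | $2-6/(n+2)$ |
| 2 | $2-4/n$ | $2-4/n$ |
| 3 | $2-2(n+8)/(n^2+2)$ | $2-2/(n-2)$ |
| 4 | $2-24/(n^2-2n+4)$ | $2-2/(n+4)^3$ |

Theorem 2.1 leaves finitely many pairs $(n,k)$ undecided. By Ou's result on $R^5$, some restriction on $n$ is necessary for $k=5$, but we do not claim that 17 is the best one.

Apart from standard facts, the proofs use only the following theorem of Benjamini, Pemantle and Peres [BPP].

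**THEOREM 2.3.** For every $\eta>0$ there is a random sequence of integers $Z_0=0,Z_1,\dots$ with $|Z_{i+1}-Z_i|=1$ such that

$$\Pr(Z_{i+l}=z\mid Z_0,\dots,Z_i)=O(l^{-1+\eta})$$

uniformly in $i$, $z$ and $l\ge1$.

## 3. Construction of a Hard Function

In sections 3 to 5 we assume $n\ge9$ and replace $k$ by $\min\{k,7\}$. Put $m=n-1$. We write points as $(t,y)\in R\times R^m$ and think of $t$ as time. The coordinates $t,y_1,\dots,y_{k-1}$ will correspond to unbounded directions of $K$.

The function increases with $t$ except along a narrow channel, whose only end lies beyond $t=T$. The channel runs inside nested tubes of growing width. From time to time each tube disappears into a flat sheet and leaves it at a secret place.

**Parameters.** Let $\theta=m/(m+3)$, so that $\theta^2>1/2$. Put

$$b^*=\frac{m+3}{2m}\quad(k=1),\qquad b^*=\frac{n/2-(k-2)\theta}{n-k}\quad(k\ge2).\tag{3.1}$$

Fix $b\ge1/2$ with $b^*<b<\theta$. Choose in turn a small $\eta>0$, a large constant $\Lambda$, and a large power of two $T$. Let $a=1+3/m+\eta$.

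Put $\tau_{J+1}=T$, and let $\tau_j$ be the largest power of two not exceeding $\tau_{j+1}^{1/a}$. We number this sequence so that $\tau_0$ is its last term that is at least $\Lambda$. Thus $\tau_0$ and $\tau_1$ are bounded independently of $T$. Let $\nu_j$ be the largest power of two not exceeding $\tau_j^\eta$, and put

$$r_j=\sqrt{\tau_{j+1}},\qquad\sigma_j=\tau_j/\nu_j .$$

The sum of the $1/\nu_j$ is as small as we wish when $\Lambda$ is large. For $1\le j\le J$ and $1\le l\le m$ let

$$S_{jl}=\tau_{j+1}^{1/2+(3/2+3\eta)/m}\ \ (j<J),\qquad S_{Jl}=\tau_J^{1-3\eta}\ \ (l<k),\qquad S_{Jl}=T^b\ \ (l\ge k).$$

Write $V_j=\prod_lS_{jl}$. Let $\tau_j^*=\tau_J$ if $j=J$ and $k\ge2$, and $\tau_j^*=\tau_{j+1}$ otherwise. Then

$$r_j\le S_{jl}\le S_{j1}\le\tau_j^{1-3\eta},\qquad \nu_jr_j\le\tau_{j-1}\le\sigma_j,\tag{3.2}$$

$$10S_{j1}<r_{j+1}\quad(j<J),\qquad 2r_0<r_1,\tag{3.3}$$

$$V_j\ge\tau_{j+1}^{3\eta}\,r_j^{m+1}\,\tau_j^* .\tag{3.4}$$

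These follow by comparing exponents. For (3.2) use $1/(2\theta)<\theta<1$ and $1/2\le b<\theta$. For (3.3) use $3\eta/m<\eta/2$. In (3.4) equality holds for $j<J$, and the case $j=J$ follows from $b>b^*$.

Since $V_j\ge\tau_jr_j^m$, there is a $\mu\in(0,1]$ for which the numbers $R_{jl}=r_j(S_{jl}/r_j)^\mu$ satisfy

$$\prod_lR_{jl}=\tau_jr_j^m,\qquad r_j\le R_{jl}\le R_{j1},\qquad R_{jl}\le S_{jl}.\tag{3.5}$$

**Boxes.** Fix a smooth function $\chi$ that equals 1 on $(-\infty,0]$, equals 0 on $[1,\infty)$, and has $\chi'<0$ on $(0,1)$. Let $\omega(s)=\int_0^s(1-\chi)$. For a centre $c\in R^m$, half-widths $p\in R^m_+$ and a thickness $r>0$, put

$$[c,p,r](y)=\prod_l\chi\Big(\frac{y_l-c_l-p_l}{r}\Big)\chi\Big(\frac{c_l-y_l-p_l}{r}\Big).$$

This function equals 1 on its *top* $\{|y_l-c_l|\le p_l\}$ and has support $\{|y_l-c_l|\le p_l+r\}$. A scalar $p$ stands for equal half-widths.

A quantity *moves* from $A$ to $A'$ during $[t_1,t_2]$ if it equals $A'+(A-A')\chi((t-t_1)/(t_2-t_1))$ there.

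**Random data.** A *$j$-link* is an interval $[i\tau_j,(i+1)\tau_j)\subset[0,T)$ with $i$ an integer. We count $[T,\infty)$ as one further $j$-link. For $j\ge1$, each $j$-link in $[T/2,T)$ has a *window*, consisting of its last $\sigma_j$ time units. By (3.2) a window is a union of $(j-1)$-links.

For $j\ge1$ each $j$-link has a position $c\in R^m$. It is 0 if the link begins no later than $T/2$. Otherwise it is a vector $X$ drawn uniformly from $\prod_l[-S_{jl},S_{jl}]$. If $j=J$ and $k\ge2$, we add $S_{J1}Z_i$ to its first coordinate, where $Z$ is as in Theorem 2.3 and the link begins at $T/2+i\tau_J$.

A link with a window also has a time $u$, uniform in the first quarter of the window, and a secret $\xi$, uniform in $\prod_l[0,R_{jl}]$. The sequence $Z$ and all the $X$, $u$ and $\xi$ are independent.

**Tubes and sheets.** We define curves $z_j(t)$ and put

$$\Gamma_j=z_j+\dots+z_J,\qquad\Gamma_{J+1}=0,\qquad h_j=[\Gamma_j,r_j,r_j]\quad(0\le j\le J).$$

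We call $h_j$ the *tube* of level $j$. Let $z_0=0$, and let $z_j(t)=0$ for $t<0$. In a $j$-link, $z_j$ equals the position $c$ except as follows. If the link has a window, four consecutive steps of duration $L_j=\nu_jR_{j1}$ begin at time $u$.

1. A *sheet* $s_j=[\Gamma_{j+1}+c,\,p,\,r_j]$ appears, and $p$ moves from 0 to $(3r_j,3R_{j2},\dots,3R_{jm})$.
2. The point $z_j$ moves from $c$ to $c+(0,\xi_2,\dots,\xi_m)$.
3. An auxiliary number $v$ moves from 0 to $3R_{j1}$, and the first coordinate of $z_j$ is increased by $d=r_j\,\omega((v-\xi_1)/r_j)$.
4. A factor $\zeta$, so far equal to 1, moves to 0, and the sheet is removed.

By (3.2) these steps end in the first half of the window. During the second half, $z_j$ moves from where it is to the position of the next link. Put

$$\hat h_j=1-(1-h_j)(1-\zeta s_j)\ \text{ during steps 1–4},\qquad\hat h_j=h_j\ \text{ otherwise.}$$

At time $u$ the support of $s_j$ is the top of $h_j$, so $\hat h_j$ is smooth.

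We say that the tube is *exposed* from the moment when $d\ge r_j$ until the end of the link. This moment occurs in step 3. From the end of step 1 until exposure, the support of $h_j$ lies in the top of $s_j$, and hence $\hat h_j=s_j$.

We say that level $j$ *occupies* $y$ at time $t$ if $y$ lies in the support of $h_j$ or, during steps 1–4, in that of $s_j$. By (3.3), for $j<J$ all such points lie in the interior of the top of $h_{j+1}$.

**Heights.** Let $G$ be smooth, with $0\le G'\le2$, $G(t)=2t+6$ on $[-1,T]$, and $G'=0$ outside $[-2,T+1]$, and with $G''$ bounded independently of $T$. The height $G$ is created at level 0 and passed upwards as follows.

For $1\le j\le J$ and $1\le i<T/\tau_j$, a *transfer to level $j$* takes place during $[i\tau_j+\tau_{j-1}/4,\ i\tau_j+\tau_{j-1}/2]$. In this interval let

$$g_j=h_j\cdot[\Gamma_{j-1},\,p,\,r_{j-1}],$$

where $p$ moves from $r_{j-1}$ to $3r_j$. Then $g_j$ begins as $h_{j-1}$, ends as $h_j$, and satisfies $h_{j-1}\le g_j\le h_j$. The transfer lies in the first $(j-1)$-link of a $j$-link, outside the windows of levels $j-1$ and $j$.

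Let $H_j(t)$ be $2\tau_j$ times the number of completed transfers to level $j$, minus $2\tau_{j+1}$ times the number of transfers to level $j+1$ that have begun. For $j=0$ the first term is replaced by $G(t)$. When the $i$-th transfer to level $j+1$ begins, level $j$ has already received at least $2i\tau_{j+1}$. Hence

$$0\le H_j=O(r_j^2),\qquad H_0\ge1 .$$

Define

$$U=\sum_{j=0}^JH_j\hat h_j+\sum_j2\tau_jg_j,$$

where the second sum runs over the transfers in progress. A jump of $H_j$ is cancelled by the appearance or disappearance of a term of the second sum. So $U$ is smooth, and $0\le U\le G$.

Each motion at level $j$ has speed $O(1/\nu_j)$ and acceleration $O(1/r_j)$. We take $\Lambda$ so large that every $\Gamma_j$, and every face of every box, has speed at most $1/2$ in each coordinate.

**The function.** There are deterministic numbers $p_l^*$ such that all occupied points satisfy $|y_l|<p_l^*$, with $p_l^*=o(T)$ for all $l$ and $p_l^*=O(T^b)$ for $l\ge k$. Let $p_l(t)$ move from $r_0-1$ to $p_l^*$ during $[0,T/2]$ and be constant before and after. Let $\beta$ be a fixed smooth function with $\beta(0)=0$, $|\beta'|\le1$, $\beta'=-1$ on $(-\infty,-1]$ and $\beta'=1$ on $[0,\infty)$. Finally put

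$$W(t,y)=\sum_l\omega(|y_l|-p_l(t)),\qquad\Phi=\beta(t)+W-U .$$

Then

$$-O(T)\le\Phi(t,y)\le|t|+|y|_1 .\tag{3.6}$$

## 4. Stationary Points of the Hard Function

**LEMMA 4.1.** The second derivatives of $U$ are bounded independently of $T$. Everywhere

$$\partial_tU\le G'h_0+|\nabla_yU|_1 ,\tag{4.1}$$

and on the support of $h_0$

$$|\partial_tU-G'h_0|\le|\nabla_yU|_1,\qquad|\nabla_yU|_1\ge|\nabla_yh_0|_1 .\tag{4.2}$$

*Proof.* By continuity we may assume that no step or transfer begins or ends at time $t$. If no level occupies $y$, then $U$ vanishes near $(t,y)$. Otherwise let $j$ be the least level that occupies $y$. By the nesting of the levels, near $(t,y)$ we have

$$U=\text{constant}+H_j\hat h_j+2\tau_jg_j+2\tau_{j+1}g_{j+1},$$

where the last two terms are present only during the corresponding transfers. Each term has a coefficient $O(r^2)$ and is built from boxes of thickness at least $r$, whose faces have bounded speed and acceleration $O(1/r)$. Also $|\zeta'|=O(1/r_j)$ and $|\zeta''|=O(1/r_j^2)$. This bounds the second derivatives.

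Suppose first that level $j$ is not in step 3 or 4. Then every box that occurs has $\Gamma_0(t)$ or, during step 1, $\Gamma_j(t)$ in its top, and $U$ is a nondecreasing function of the one-dimensional factors of these boxes. Hence the contributions of all factors to $\partial U/\partial y_l$ have the same sign. Each factor is translated with speed at most $1/2$, so its contribution to $\partial_tU$ is at most its contribution to $|\nabla_yU|_1$ in absolute value. The only other contribution to $\partial_tU$ is $G'h_0$. This proves (4.1) in this case. It also proves (4.2), since level 0 has no sheets and $H_0\ge1$.

Suppose now that level $j$ is in step 3 or 4. Then no transfer to level $j$ or $j+1$ is in progress, so $U=\text{constant}+H_j\hat h_j$. Relative to $\Gamma_{j+1}$ the sheet is at rest, and the tube moves in the first coordinate with speed $d'\in[0,1/2]$. Since $\zeta'\le0$,

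$$(\partial_t+\Gamma_{j+1}'\cdot\nabla_y)\hat h_j\le-d'(1-\zeta s_j)\,\partial h_j/\partial y_1 .$$

If $\partial h_j/\partial y_1\ge0$, the right side is nonpositive. Otherwise $y_1$ lies beyond the centre of the tube, and so beyond that of the sheet. Then $\partial s_j/\partial y_1\le0$, and the right side is at most $\frac12|\partial\hat h_j/\partial y_1|$. In both cases (4.1) follows. //

Let $\Pi=[-1,\infty)\times\{y\mid |y_l|\le p_l^*+1\text{ for all }l\}$.

**LEMMA 4.2.** The second derivatives of $\Phi$ are bounded independently of $T$. Moreover:

(1) There is a $c_0>0$, independent of $T$, such that $|\nabla\Phi(t,y)|_1\ge c_0$ unless $t>T$ and level 0 occupies $y$.

(2) If $x\notin\Pi$ and $z$ is the point of $\Pi$ nearest to $x$, then $(z-x)\cdot\nabla\Phi(x)\le-|z-x|_1$.

*Proof.* The first claim follows from Lemma 4.1 and the definition of $W$.

For $t\le T/2$ all centres are 0, so the derivatives of both $W$ and $-U$ with respect to $y_l$ have the sign of $y_l$. For $t\ge T/2$, $W$ vanishes near every occupied point. In both cases

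$$|\nabla_y\Phi|_1=|\nabla_yW|_1+|\nabla_yU|_1,\qquad|\partial_tW|\le|\nabla_yW|_1 .$$

For $t\le0$ nothing moves, and $\partial_t\Phi=\beta'-G'h_0$. This is at most $-1$ if $t\le-1$, and also if $-1\le t\le0$ and $y$ lies in the top of $h_0$. If $y$ is outside this top, then some $|y_l|>r_0$, and $|\nabla_yW|_1\ge1$.

Let $t\ge0$. If $h_0\le1/4$, then (4.1) gives $\partial_t\Phi+|\nabla_y\Phi|_1\ge1/2$. If $h_0\ge3/4$ and $t\le T$, then (4.2) gives $-\partial_t\Phi+|\nabla_y\Phi|_1\ge1/2$. If $1/4\le h_0\le3/4$, then $|\nabla_y\Phi|_1\ge|\nabla_yh_0|_1$. This is bounded away from zero, because $r_0$ is bounded and $\nabla_yh_0\ne0$ wherever $0<h_0<1$. This proves (1).

If $t<-1$, then $\partial_t\Phi\le-1$. If $|y_l|>p_l^*+1$, then $U$ vanishes nearby and $\partial\Phi/\partial y_l$ equals the sign of $y_l$. This proves (2). //

## 5. The Lower Bound

Call a multiple $P$ of $\tau_1$ in $[T/2,T)$ *admissible* if it lies in no window of level two or more. There are at least $T/(4\tau_1)$ admissible numbers.

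Let $\mathcal F_P$ consist of all data of the links that end no later than $P$, together with $X$, $Z_i$ and $u$ for the links that contain $P$. It determines all tubes, sheets and transfers at times $t<P$, and so it determines $\Phi$ there.

Consider a point $(t,y)$ with $t\ge P+\tau_1$. Let $j\ge2$ be the least level at which $t$ and $P$ lie in the same link. If there is none, put $j=J+1$ and let $\ell\ge1$ be the number of $J$-links by which $t$ is ahead of $P$. We call $(t,y)$ a *surprise at $P$* if

(A) level $j-1$ occupies $y$ at time $t$, or

(B) $j\le J$, and at time $t$ the tube $h_j$ is exposed and has $y$ in its support.

**LEMMA 5.1.** There is a *default answer*, depending only on $\mathcal F_P$ and $(t,y)$, which gives $\Phi(t,y)$ and $\nabla\Phi(t,y)$ whenever $(t,y)$ is not a surprise at $P$. Given $\mathcal F_P$, a surprise has probability $O(1/\tau_j)$ if $j\le J$, and $O(1/(\ell\tau_J))$ if $j=J+1$. The constants do not depend on $\Lambda$.

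*Proof.* Suppose there is no surprise. Then the levels below $j$ and the transfers to them contribute nothing near $(t,y)$. If $j=J+1$ this means $U=0$, so let $j\le J$.

The time $t$ is not in the first $(j-1)$-link of its $j$-link, so no transfer to level $j$ is in progress. Since $P$ is admissible, $t$ lies in no window of a level above $j$. Hence $\mathcal F_P$ determines the higher tubes at time $t$. It also determines the transfers to them, because a transfer to level $j+1$ occurs outside the window of level $j$.

Until the end of step 1, $\hat h_j$ is determined by $c$, $u$ and $\Gamma_{j+1}$. After that, since (B) fails, it equals $\zeta s_j$ near $(t,y)$, read as zero after step 4. All heights are deterministic. This proves the first claim.

We estimate the probability of (B). When $d\ge r_j$, the number $d$ is an affine function of $\xi_1$ with slope $-1$. So on the event of exposure, the displacement $e=(d,\xi_2,\dots,\xi_m)$ has density at most $1/\prod_lR_{jl}$.

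In the first half of the window $z_j=c+e$. In the second half $z_j$ is a convex combination of $c+e$ and the next position, and one of the two weights is at least $1/2$. The vector $X$ of the next link is not in $\mathcal F_P$ and has density at most $1/V_j\le1/\prod_lR_{jl}$. By (3.5), (B) therefore has probability $O(r_j^m/\prod_lR_{jl})=O(1/\tau_j)$.

For (A) put $i=j-1$, and condition also on $Z$ and on all data of the levels above $i$. The $i$-link containing $t$ is later than the one containing $P$. So its $X$ and $u$, and the $X$ of its successor, are not in $\mathcal F_P$. As above, the centre of the tube has density $O(1/V_i)$, and the tube covers $y$ with probability $O(r_i^m/V_i)$.

The sheet is present at time $t$ with probability $O(L_i/\sigma_i)$. Independently of this, its largest support covers $y$ with probability $O(r_iR_{i2}\cdots R_{im}/V_i)$. By (3.5) the product of these bounds is $O(\nu_i^2r_i^{m+1}/V_i)$, which also dominates the bound for the tube. By (3.4), (A) has probability

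$$O(\tau_{i+1}^{-\eta}/\tau_i^*).$$

This is the claim, except when $i=J$ and $k\ge2$. In that case (A) also forces the term of $Z$ belonging to the link of $t$ to lie within $O(1)$ of $y_1/S_{J1}$. By Theorem 2.3 this has probability $O(\ell^{-1+\eta})$ given $\mathcal F_P$. Since $\ell\le T$, the product is $O(1/(\ell\tau_J))$. //

**LEMMA 5.2.** Let $\Lambda$ be large enough. An algorithm that makes fewer than $T/(8\tau_1)-1$ evaluations of $\Phi$ outputs a point with $t>T$ occupied by level 0 with probability at most $1/4$.

*Proof.* We may fix the random choices of the algorithm and regard its output as a last evaluation.

We keep a pointer, which starts at the admissible number $T/2$. Suppose it is at $P$ and the algorithm evaluates at $(t,y)$. If this is a surprise at $P$, the pointer jumps to the first admissible number greater than $t$. Otherwise it advances to the next admissible number. When there is no such number it stops at $T$.

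A successful output is a surprise of type (A) with $t>T$, unless the pointer has already stopped. So on success every admissible number has been either visited or jumped over.

Fix an admissible $P$ and simulate the algorithm from $\mathcal F_P$ alone, until the pointer reaches or passes $P$. An evaluation with $t<P$ receives its true answer and moves the pointer by the true rule. An evaluation with $t\ge P$ receives its default answer and is treated as no surprise. Let $x_P$ be the point that the simulation evaluates with the pointer at $P$, if there is one. It depends only on $\mathcal F_P$.

If the true pointer visits $P$, then no earlier evaluation with $t\ge P$ was a surprise. The true run then agrees with the simulation and evaluates at $x_P$.

A surprise at $P$ jumps over at most $\tau_j/\tau_1$ admissible numbers if $j\le J$, and over at most $(\ell+1)\tau_J/\tau_1$ if $j=J+1$. By Lemma 5.1 applied to $x_P$, the expected number jumped over from $P$ is $O(1/\tau_1)$. For large $\Lambda$ this is at most $1/32$.

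Summing over $P$, the expected total is at most $T/(32\tau_1)$. So with probability at least $3/4$, at most $T/(8\tau_1)$ numbers are jumped over. In that case success requires at least $T/(8\tau_1)$ visits, each of which costs one evaluation. //

**THEOREM 5.3.** If $n\ge9$, $b\ge1/2$ and $b^*<b<\theta$, then $q(\varepsilon)=\Omega(\varepsilon^{-1/b})$.

*Proof.* Take $x^0$ in the interior of $K$ and $e_0$ in the relative interior of $C$. Complete $e_0$ to a basis of $R^n$ by short vectors $e_1,\dots,e_m$, with $e_1,\dots,e_{k-1}$ in the span of $C$. Then $x^0+se_0+\sum_ly_le_l$ is interior to $K$ whenever $s\ge0$, $|y_l|\le s$ for $l<k$, and $|y_l|\le1$ for $l\ge k$.

Let $\lambda=c_1/\varepsilon$, and let $T$ be the largest power of two not exceeding $c_2\lambda^{1/b}$. Put

$$x=x^0+\lambda^{-1}\Big((t+T+1)e_0+\sum_ly_le_l\Big),\qquad\varphi(x)=c_3\lambda^{-2}\Phi(t,y).$$

By Lemma 4.2, $\nabla\varphi$ has Lipschitz constant at most 1 for small $c_3$. By (3.6),

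$$\varphi(w)-\inf\varphi=O((T+\lambda)/\lambda^2).$$

Since $b\ge1/2$, this is at most 1 for small $c_2$ and $\varepsilon$, so $\varphi$ is an instance. By the bounds on $p_l^*$, the image of $\Pi$ lies in the interior of $K$ for small $c_2$.

Now take $c_1$ small. By Lemma 4.2(2), no point of $K$ outside the image of $\Pi$ is $\varepsilon$-stationary. By Lemma 4.2(1), an $\varepsilon$-stationary point in that image has $t>T$ and is occupied by level 0. Lemma 5.2 completes the proof, since $\tau_1$ is bounded. //

For $k\ge2$, the inequality $b^*<1/2$ is equivalent to $k(n-4)>4(n-1)$. For $n\ge9$ this holds at $k=7$, so replacing $k$ by $\min\{k,7\}$ lost nothing. Taking $b=1/2$ gives the lower bound of Theorem 2.1(2).

For $k\le4$ and $n\ge9$ we have $1/2<b^*<\theta$, and $1/b^*$ is the number $\underline\gamma$ of Theorem 2.2. Letting $b$ decrease to $b^*$ gives the lower bounds of that theorem.

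## 6. Recession Cones of Dimension at Most Three

From now on $k=\dim C$ again. We bound the expected number of evaluations of algorithms that always succeed. By Markov's inequality this bounds $q(\varepsilon)$.

Put $D=64/\varepsilon^2$, and multiply lengths by $\sqrt D$ and values by $D$. Then $f$ still has Lipschitz constant 1, we have $\varphi(w)-\inf\varphi\le D$, and a *solution* is an 8-stationary point.

A *descent step* replaces $x$ by the projection $x+d$ of $x-f(x)$ onto $K$. For $z\in K$ we have $(z-x-d)\cdot(f(x)+d)\ge0$, so $x+d$ is $2|d|$-stationary. If $|d|\le4$, we stop with this solution. Otherwise

$$\varphi(x+sd)\le\varphi(x)-s|d|^2/2\le\varphi(x)-2s|d|\qquad(0\le s\le1).$$

The segments of successive steps with $|d|>4$ form the *descent path* from $x$. Let $\psi=\varphi+\pi$, where $\pi$ is a known function with Lipschitz constant at most 1. Then $\psi\le\psi(x)$ along this path, and each step lowers $\psi$ by at least 1. In particular $O(D)$ steps give a solution, which completes the proof of Theorem 2.1(2).

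We use three further facts about a grid of closed cubes of side $\delta$. Two cubes are adjacent if they intersect.

(F1) The original polyhedron is the sum of a polytope and $C$. Hence for $\delta=O(\min\{\rho,\sqrt D\})$, the part of $K$ in a ball of radius $\rho$ meets $O\big((\rho/\delta)^k(\sqrt D/\delta)^{n-k}\big)$ cubes.

(F2) Let $\Omega\subset K$ be a known closed set that meets a cube $Q$. Evaluate at a fixed point of $Q\cap\Omega$, minimize the linearization of $\varphi$ plus $\pi$ over $Q\cap\Omega$, and evaluate at the minimizer $z_Q$. Then $\psi(z_Q)\le\min_{Q\cap\Omega}\psi+n\delta^2$. We call $\psi(z_Q)$ the *value* of $Q$.

(F3) Sample each of finitely many numbers independently with probability $p$. The expected count of the numbers that are smaller than all sampled ones is at most $1/p$.

Call $(\Omega,x)$ a *trap* for $\psi$ if $\Omega\subset K$ is closed, $x\in\Omega$, and the descent path from every $z\in\Omega$ with $\psi(z)\le\psi(x)$ stays in $\Omega$.

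**THEOREM 6.1.** Let $k\le3$, $n\ge2k$ and $\kappa=(n-k)/(n-2k+4)$. Then $q(\varepsilon)\le\varepsilon^{-2\kappa+o(1)}$.

*Proof.* Fix an integer $s$, and let $\Delta_0=2D>\Delta_1>\dots>\Delta_s=D^\kappa$ be a geometric sequence. We define procedures $\mathcal A_0,\dots,\mathcal A_s$. The input of $\mathcal A_i$ is a function $\psi=\varphi+\pi$, where $\pi$ has Lipschitz constant at most $i/s$, and a trap $(\Omega,x)$ for $\psi$. The output is a solution, which ends the whole computation, or a point $z\in\Omega$ with $\psi(z)\le\psi(x)-\Delta_i$.

The procedure $\mathcal A_s$ makes $\lceil\Delta_s\rceil$ descent steps.

For $i<s$, put $\psi'=\psi+|\cdot-x|/s$ and $2n\delta^2=\Delta_{i+1}$. Consider the cubes that meet the part of $\Omega$ in the ball $B$ of radius $2s\Delta_i$ around $x$, with values taken for $\psi'$. Let $N_i$ be the bound of (F1) on their number. Whenever a point $z\in\Omega$ with $\psi'(z)\le\psi(x)$ and $|z-x|\ge s\Delta_i$ is found, it is a valid output and is returned. Otherwise $\mathcal A_i$ proceeds as follows.

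1. Sample the cubes with probability $N_i^{-1/2}$. Let $x_1$ minimize $\psi'$ among $x$ and the sampled points $z_Q$. Call a cube *low* if its value is less than $\psi'(x_1)$.
2. Apply $\mathcal A_{i+1}$ to $\psi'$ and $(\Omega,x_1)$, and let $x_2$ be its output.
3. Explore the connected component of low cubes that contains $x_2$. Let $\Omega'$ be the part of $\Omega$ that it covers. Let $x_3$ minimize $\psi'$ among $x_2$ and the points $z_Q$ of the component.
4. Apply $\mathcal A_{i+1}$ to $\psi'$ and $(\Omega',x_3)$.

The pair in step 2 is a trap, because $\psi\le\psi'$ and $\psi'(x_1)\le\psi(x)$. By (F2), every cube containing a point of $\Omega\cap B$ with $\psi'\le\psi'(x_2)$ is low. If nothing was returned in step 3, then all cubes of the component lie in the interior of $B$. Therefore $(\Omega',x_3)$ is a trap. On $\Omega'$ we have $\psi'\ge\psi'(x_3)-\Delta_{i+1}/2$, so step 4 must produce a solution.

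For the same reason $\mathcal A_0$, applied to $\varphi$ and $(K,w)$, produces a solution.

By (F3), steps 1 and 3 take $O(N_i^{1/2})$ evaluations on average. Since $n\ge2k$ and $\Delta_{i+1}\ge D^\kappa$,

$$N_i=O\big(D^{k/s}\,\Delta_{i+1}^{\,k-n/2}D^{(n-k)/2}\big)=O(D^{k/s+2\kappa}).$$

There are fewer than $2^{s+1}$ calls, so the expected total is $O(D^{\kappa+k/(2s)})$. As $s$ is arbitrary, the theorem follows. //

For $k=1,2,3$ the number $2\kappa$ is the exponent $\overline\gamma$ of Theorem 2.2.

## 7. Recession Cones of Dimension Four

For $k=4$ the method of section 6 saves nothing, because sampling leaves slightly more than $D$ low cubes. However, these cubes are very sparse. We therefore explore only those that lie near a point of small value, and we compute accurate values only on the boundaries of randomly placed blocks.

**THEOREM 7.1.** If $k\le4$, then a solution can be found with $O(D^{1-\alpha})$ evaluations on average, where $\alpha=(n+4)^{-3}$.

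*Proof.* Put

$$\delta^2=D^{1-\alpha},\qquad\rho=D^{1-\alpha-n\alpha/4},\qquad g=\rho D^{-\alpha},\qquad\psi=\varphi+\tfrac12|\cdot-w| .$$

All points with $\psi\le\psi(w)$ lie within distance $2D$ of $w$. By (F1) this part of $K$ meets $O(D^{2+n\alpha/2})$ cubes of side $\delta$. Sample them with probability $D^{-1-\alpha-n\alpha/2}$, and let $x_1$ minimize $\psi$ among $w$ and the sampled points.

Call one of these cubes *low* if its value is less than $\psi(x_1)$. This can be tested with two evaluations. By (F3) the number $M$ of low cubes has expectation at most $D^{1+\alpha+n\alpha/2}$.

Make $\lceil2n\delta^2\rceil$ descent steps from $x_1$ to reach $x_2$. Every cube containing a point with $\psi\le\psi(x_2)$ is then low. So far we have used $O(D^{1-\alpha})$ evaluations on average.

The algorithm now proceeds in rounds. A round starts at a point $x$ with $\psi(x)\le\psi(x_2)$, and ends with a solution or with a point where $\psi\le\psi(x)-\rho$. There are at most $D/\rho+1$ rounds. It therefore suffices to show that a round takes $O(g)$ evaluations on average.

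*Notation for a round.* Put $\psi'=\psi+\frac12|\cdot-x|$, and let $B$ be the ball of radius $2\rho$ around $x$. The round ends as soon as one of the descent paths below starts outside $B$ or leaves $B$. These paths satisfy $\psi'\le\psi(x)$, so this yields a point with $\psi\le\psi(x)-\rho$. By (F1), $K\cap B$ meets $O(g^2)$ cubes. Let $\mathcal Q$ be the set of low ones among them.

To *refine* a cube, divide it into $F=\lceil\delta\sqrt{n/g}\,\rceil^n$ equal subcubes and apply (F2) to each. This gives a point of the cube whose $\psi'$-value, the *fine value* of the cube, is within $g$ of the minimum of $\psi'$ on its intersection with $K$.

Two cubes are *near* if their grid indices differ by less than $F$ in every coordinate. The *score* of $Q\in\mathcal Q$ is the least fine value of a cube of $\mathcal Q$ near $Q$. It can be computed with $O(F^{n+1})$ evaluations.

Group the cubes into blocks of $F\times\dots\times F$ cubes, using a uniformly random shift. A *piece* is a connected component of the cubes of $\mathcal Q$ in one block. A *portal* is a cube of $\mathcal Q$ in the outer layer of its block.

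*The round.*

1. Sample the cubes meeting $K\cap B$ with probability $1/g$, and compute the score of each sampled cube that is low. Let $y_1$ minimize $\psi'$ among $x$ and the points found. Call $Q\in\mathcal Q$ *good* if its fine value is less than $\psi'(y_1)$.
2. Make $\lceil2g\rceil$ descent steps from $y_1$ to reach $y_2$.
3. Explore a piece containing $y_2$. To explore a piece means to list its cubes and to refine its portals and their neighbours in $\mathcal Q$. Whenever a good portal of an explored piece is adjacent to a good cube in another block, explore the piece of that cube too. Each piece is explored at most once.
4. Let $y_3$ minimize $\psi'$ among $y_2$ and the points found in portals of explored pieces. Make $\lceil2g\rceil$ descent steps from $y_3$ to reach $y_4$.
5. Refine all cubes of a piece $\mathcal P$ containing $y_4$. Let $y_5$ minimize $\psi'$ among $y_4$ and the points found. Make $\lceil2g\rceil$ descent steps from $y_5$.

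*The round ends.* Suppose that all five steps are completed without a solution and without leaving $B$. Every cube containing a point of $K\cap B$ with $\psi'\le\psi'(y_2)$ is low and good. So the path of step 4 meets only good cubes. These cubes form a connected set containing a cube of an explored piece. By the rule of step 3 they all lie in explored pieces, and hence $\mathcal P$ has been explored.

By the choice of $y_3$, we have $\psi'>\psi'(y_4)$ throughout every portal of $\mathcal P$. The path of step 5 therefore meets none of these portals, and so it stays in $\mathcal P$. But it lowers $\psi'$ by $2g$, whereas $\psi'\ge\psi'(y_5)-g$ on $\mathcal P$. This is a contradiction.

*The cost.* Let $\mathcal Z$ be the set of cubes of $\mathcal Q$ with score less than $\psi'(y_1)$. By (F3) its expected size is at most $g$. Every explored piece contains a good cube, and any two cubes of a block are near. Hence all explored pieces lie in $\mathcal Z$.

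The set $\mathcal Z$ is independent of the shift, and each of its cubes is a portal with probability at most $2n/F$. So step 3 takes $O(g+F\cdot g/F)=O(g)$ evaluations on average. Given $M$, the other steps take on average

$$O\big(g+(M/g+1)F^{n+1}\big).$$

By the choice of $\alpha$,

$$F^{n+1}=O(D^{\alpha n(n+1)(n+4)/8})=O(D^{1/8}),\qquad \mathrm E M/g\le D^{3\alpha(n+4)/4}\le D^{1/8},\qquad g\ge D^{1/2}.$$

Thus a round takes $O(g)$ evaluations on average, and all rounds together take $O(gD/\rho)=O(D^{1-\alpha})$. //

Since $D=64/\varepsilon^2$, this proves Theorem 2.1(1) and the remaining entry of Theorem 2.2.
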